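# Beating the Sample Mean under Every Heavy Tail at the Price of One Observation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Robust replacements for the sample mean are meant to match its mean squared error on well-behaved data and to improve on it when the tails are heavy. This paper determines how far both aims can be met assuming only a finite variance. An explicit affine equivariant estimator is shown to have mean squared error at most $\sigma^2/(n-1)$ for every distribution and every $n\ge2$, while under every heavy-tailed distribution it saves a number of observations that tends to infinity. It belongs to a one-parameter family whose endpoints are the sample mean and Orenstein's approximate Bayesian median of means. For lighter tails the family approaches a limiting gain that cannot be improved. Finally, the trade-off is determined over all estimators: for small $\eta\ge1/n$, a worst-case relative loss of $\eta$ allows a best-case relative gain of exact order $\log\log(1/\eta)/\log(1/\eta)$.

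## 1 Introduction

Let $X_1,\ldots,X_n$ be independent, identically distributed and unbiased estimates of $\theta\in\mathbb R$, with variance $\sigma^2<\infty$. Their average $\overline X$ has mean squared error (MSE) $\sigma^2/n$. [Orenstein, 2019] sought a non-parametric aggregation rule that does as well as $\overline X$ on easy problems and better on heavy-tailed ones. That paper introduced the Bayesian median of means and its deterministic approximation, which at the recommended concentration $\alpha=1$ is
$$\hat\theta_{\rm aBMM}=\overline X-\frac{1}{n+2}\cdot\frac{m_3}{3m_2},\qquad m_j=\frac1n\sum_{i=1}^n(X_i-\overline X)^j .$$
It closed by asking about minimaxity, admissibility, and the extent to which the sample mean can be overcome.

Some loss is unavoidable. For Normal data $\overline X$ is independent of the residuals, so a correction computed from them can only add error. The question is how small the worst-case loss can be made, and what can be gained in return.

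Fix $K>0$ and consider the following procedure:

1. form $\hat\Lambda(t)=\log\left(\frac1n\sum_{i=1}^n e^{t(X_i-\overline X)}\right)$;
2. find the two roots $t_-<0<t_+$ of $\hat\Lambda(t)=K$;
3. estimate $\displaystyle\hat\theta_K=\overline X-\frac1{n+2}\left(\frac1{t_+}+\frac1{t_-}\right)$.

A constant sample is left uncorrected. Call $\hat\theta_K$ the *exponentially corrected mean*. It tends to $\overline X$ as $K\to\infty$ and to $\hat\theta_{\rm aBMM}$ as $K\to0$.

The first main result, Theorem 6, is a finite-sample risk bound. With $K=4$ and $R_n=\max_iX_i-\min_iX_i$, it gives, for every $n\ge2$ and every distribution with finite variance,
$$\mathbb E[(\hat\theta_4-\theta)^2]\le\frac{\sigma^2}{n-1}-\frac{\mathbb E[R_n^2]}{12\,n^2(4+\log n)^2}.\tag{1}$$
So $\hat\theta_4$ is never worse than discarding one observation. Moreover, whenever the distribution is *heavy-tailed*, meaning $\mathbb E[e^{t|X|}]=\infty$ for all $t>0$, the number of extra observations that $\overline X$ needs to match $\hat\theta_4$ tends to infinity (Corollary 7). No symmetry, density or regularity of the tail is assumed. Theorem 8 and Proposition 9 give converses, including the exact constant for exponential tails and the necessity of the factor $\log^2n$ in (1).

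The second main result, Theorem 10, concerns all estimators. Among those whose MSE never exceeds $(1+\eta)\sigma^2/n$, the largest fraction of the MSE of $\overline X$ that can be removed at any distribution is of order
$$\frac{\log\log(1/\eta)}{\log(1/\eta)},$$
uniformly in $n\ge1/\eta$. A first-order gain therefore always has a first-order price, but the price is exponentially smaller than the gain.

**Example 1** (Importance sampling). The opening example of [Orenstein, 2019] has $X_i=\lambda E_ie^{(1-\lambda)E_i}$, with $E_i$ standard Exponential and $1<1/\lambda<2$. Here $\mathbb E[R_n^2]$ is at least of order $n^{2(1-\lambda)}\log^2n$, so by (1) the estimator $\hat\theta_4$ saves at least of order $n^{2(1-\lambda)}$ observations. Now fix $n=1000$ and let $1/\lambda\uparrow2$. Section 5 shows that the MSE of $\hat\theta_4$ falls to $0.826$ times that of $\overline X$. At this sample size the ratio is at most $1.001$ for every distribution.

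**Paper structure.** Section 2 reviews earlier work. Section 3 gives risk formulas for general corrections of the sample mean. Section 4 proves the main results and discusses the choice of $K$. Section 5 gives applications, and Section 6 concludes.

## 2 Related Work

The sample mean has non-parametric admissibility and minimaxity properties ([Joshi, 1968], [Bickel and Lehmann, 1981]). Theorem 10 is a sharp quantitative form of its admissibility. Accepting a small increase in maximum risk for a gain elsewhere goes back to [Hodges and Lehmann, 1952], and [Bickel, 1983] studies this for a Normal mean. The word *premium* is borrowed from [Anscombe, 1960], and measuring differences in observations from [Hodges and Lehmann, 1970].

For skewed populations, [Searls, 1966], [Fuller, 1991] and [Rivest, 1994] show that Winsorizing can reduce the MSE, given a suitable cutoff or a suitable family of tails. The closest asymptotic work is Levit's. He tied second-order admissibility to positive solutions of a Schrödinger equation ([Levit, 1985]), and related the possible improvements of linear non-parametric estimators to the tails allowed in the model ([Levit, 1990]). The idea that exponential moments form the dividing line belongs to that work. What is added here is a single estimator with a risk bound for all distributions and all sample sizes, together with the optimal trade-off.

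Much recent work studies deviations at a fixed confidence level instead of MSE; see [Catoni, 2012], [Devroye et al., 2016], [Lee and Valiant, 2022], [Minsker, 2023] and [van Parys and Zwart, 2026]. The estimator of Lee and Valiant is also a correction proportional to a ratio of third and second moments when no point is truncated. Such deviation bounds do not imply (1). Indeed, Corollary 13 shows that the median of means and the Bayesian median of means lose a fixed fraction of the sample in the worst case.

Several classical ideas enter the proofs. Proposition 2 is an unbiased risk formula in the spirit of [Stein, 1981], and Proposition 3 is the information inequality argument of [Hodges and Lehmann, 1951]. Theorem 8 uses the criticality of a Hardy weight (see [Devyver et al., 2014]). The alternating weights in Theorem 10 were suggested by estimators of unseen species ([Good and Toulmin, 1956], [Orlitsky et al., 2016]).

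## 3 Corrected Sample Means

Throughout, $n\ge2$, $\mathcal P$ is the set of distributions with finite variance, $Z=\sum_{i\le n}X_i$, and $X_{[1]}\ge\cdots\ge X_{[n]}$ is the ordered sample. The letters $c,C$ denote positive absolute constants that may change between lines. Put $\omega(y)=e^y-1-y$, and recall that $\omega(y)/y^2$ is increasing on $\mathbb R$.

Averaging an estimator over permutations and auxiliary randomness cannot increase its MSE, so estimators are taken to be symmetric and non-randomized. Write $T=\overline X-S/n$, and call $S$ the *correction*. The *gain* of $T$ at $P\in\mathcal P$ is
$$G(T,P)=n^2\left(\frac{\sigma^2}{n}-\mathbb E_P[(T-\theta)^2]\right).$$
If $G>0$, the sample mean needs at least $n+G/\sigma^2$ observations to match $T$. Say that $T$ has *premium* at most $b$ if $G(T,P)\ge-b\sigma^2(P)$ for all $P\in\mathcal P$. Its MSE is then at most $(1+b/n)\sigma^2/n$, and hence at most $\sigma^2/(n-b)$ when $b<n$.

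**Proposition 2.** *Let $X_{n+1}$ be a further independent observation, let $y_j=X_j-\frac1{n+1}\sum_{i\le n+1}X_i$, and let $S^{(j)}$ be the value of $S$ on the $n$ observations other than $X_j$. If $\mathbb E[S^2]<\infty$, then*
$$G(T,P)=2\operatorname{Cov}(S,Z)-\mathbb E[S^2],\qquad \operatorname{Cov}(S,Z)=-\mathbb E\Big[\sum_{j=1}^{n+1}y_jS^{(j)}\Big].\tag{2}$$

*Proof.* For the first identity, square $n(T-\theta)=Z-n\theta-S$. For the second, $\operatorname{Cov}(S,Z)=\mathbb E[S(Z-nX_{n+1})]=-(n+1)\mathbb E[y_{n+1}S^{(n+1)}]$, and the observations are exchangeable. ∎

Let $d_\pm=\sup\{t\ge0:\mathbb E_P[e^{\pm tX}]<\infty\}$, and define the *tail scale*
$$\tau(P)=\frac1{d_+}+\frac1{d_-}\in[0,\infty].$$
It is infinite exactly when $P$ is heavy-tailed. For $t\in I=(-d_-,d_+)$, let $P_t$ be the distribution proportional to $e^{tx}P(dx)$.

**Proposition 3.** *Suppose $T$ has finite MSE at every $P_t$, and put $m(t)=\mathbb E_{P_t}[S]$. For every Lipschitz function $u$ on $[t_0,t_1]\subset I$,*
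$$\int_{t_0}^{t_1}G(T,P_t)\,u^2\,dt\le\big[2mu^2\big]_{t_0}^{t_1}+4\int_{t_0}^{t_1}(u')^2\,dt.$$

*Proof.* In an exponential family $m'(t)=\operatorname{Cov}_{P_t}(S,Z)$, so $G\le2m'-m^2$ by (2). Integrate by parts and use $-4muu'-m^2u^2\le4(u')^2$. ∎

The next result describes badly degenerate importance weights. Write $\mathbf e=(1,0,\ldots,0)$.

**Proposition 4.** *Fix $n$, and let $T$ be Lipschitz and positively homogeneous. Along any sequence of distributions in $\mathcal P$ supported on $[0,\infty)$ with $\sigma/\theta\to\infty$, the ratio $n\,\mathbb E[(T-\theta)^2]/\sigma^2$ tends to $(nT(\mathbf e))^2$.*

*Proof.* The Lipschitz function $T-T(\mathbf e)Z$ vanishes when all but the largest observation are set to zero, so it is $O(X_{[2]})$. Also $\mathbb E[X_{[2]}^2]\le\sum_{i<j}\mathbb E[X_iX_j]\le n^2\theta^2$. Hence $T-\theta$ differs from $nT(\mathbf e)(\overline X-\theta)$ by $O(\theta)$ in $L_2$. ∎

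## 4 The Exponentially Corrected Mean

For $v\in\mathbb R^n$, define
$$\rho(v)=\inf\Big\{s>0:\frac1n\sum_{i=1}^ne^{v_i/s}\le e^K\Big\}.$$
This is the gauge of a convex neighborhood of the origin, so it is subadditive and positively homogeneous. Since $\rho(v)\le\max_i(v_i)_+/K$,
$$|\rho(v)-\rho(v')|\le\|v-v'\|_\infty/K.\tag{3}$$
Let $s_\pm=\rho\big(\pm(X_i-\overline X)_{i\le n}\big)$. For a non-constant sample $s_\pm=1/|t_\pm|$, and in all cases
$$\hat\theta_K=\overline X-\frac{s_+-s_-}{n+2}.$$

Let $\ell>0$ solve $\omega(\ell)=n(e^K-1)$. The equation $\hat\Lambda(t)=K$ can be written as $\sum_ie^{t(X_i-\overline X)}=ne^K$ or as $\sum_i\omega(t(X_i-\overline X))=\omega(\ell)$. Keeping a single term in either sum shows that
$$s_++s_-\ge\frac{R_n}{\min(\ell,\;K+\log n)}.\tag{4}$$

Why should this correction help? If centering is ignored, tilting the data by $t$ moves the root $t_+$ to $t_+-t$. So $s_+=1/t_+$ has derivative $s_+^2$ along the tilt, and the expression $2m'-m^2$ above becomes $s_+^2>0$. The next subsection proves a finite-sample version of this heuristic.

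### 4.1 Deleting One Observation

**Lemma 5.** *Let $y\in\mathbb R^{n+1}$ be non-zero with $\sum_jy_j=0$, and put $\hat\sigma^2=\frac1n\sum_jy_j^2$. Let $r>0$ solve $\sum_je^{y_j/r}=ne^K+1$, and let $s_+^{(j)}$ be the value of $s_+$ when $y_j$ is deleted. Then $s_+^{(j)}\le(1+1/n)r$ for every $j$, and*
$$-\sum_jy_js_+^{(j)}\ge\max\left\{\Big(1-\frac1K\Big)r^2-\frac{\hat\sigma^2}K,\;\;\frac34r^2-\frac{2\hat\sigma^2}K\right\}.$$

*Proof.* Rescale so that $r=1$. Put
$$F(t)=\sum_ie^{ty_i},\qquad F_j(t)=F(t)-e^{ty_j},\qquad a_j=e^{y_j}-1,$$
so that $F_j(1)=ne^K-a_j$. The sample without $y_j$ has mean $-y_j/n$, so its function $\hat\Lambda$ satisfies
$$\hat\Lambda(1)=\log\frac{F_j(1)}n+\frac{y_j}n\le K+\frac{y_j-e^{y_j-K}+e^{-K}}n\le K+\frac Kn.$$
By convexity $\hat\Lambda(n/(n+1))\le K$, which is the first claim.

Let $\rho_j=\rho((y_i)_{i\ne j})$, with no recentering. By (3), $|s_+^{(j)}-\rho_j|\le|y_j|/(nK)$, and so
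$$-\sum_jy_js_+^{(j)}\ge\sum_jy_j(1-\rho_j)-\frac{\hat\sigma^2}K.\tag{5}$$
Let $y^*=\max_iy_i>0$ and $D=F'(1)=\sum_iy_ia_i$, a sum of non-negative terms. The main step is to show that, for every $j$,
$$y_j(1-\rho_j)\ge e^{-1/y^*}\,\frac{y_ja_j}D.\tag{6}$$

Suppose first that $y_j<0$. Then $\rho_j>1$, and $t=1/\rho_j$ solves $F_j(t)=ne^K$. Convexity and $|y_j|e^{y_j}\le|a_j|$ give
$$|a_j|=F_j(1)-F_j(t)\le(1-t)F_j'(1)\le(1-t)(D+|a_j|).$$
Hence $\rho_j-1=(1-t)/t\ge|a_j|/D$, which implies (6).

Suppose next that $y_j>0$, so $\rho_j<1$. Put $q=a_j/D$ and $\Delta=y^*-y_j$. Since $D\ge y^*(e^{y^*}-1)$,
$$q\le e^{-\Delta}/y^*.$$
If $\rho_j=0$, then (6) holds because $qe^{-1/y^*}\le1$. Otherwise write $t=1/\rho_j=1+\delta$, and let $g(y)=(e^{ty}-1)/(e^y-1)$. This is a chord slope of the convex function $z^t$, so $g$ is increasing. Consequently $e^{-\delta y}g(y)=g(-y)$ is decreasing. The equation $F_j(t)=F(1)-1$ now gives
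$$a_jg(y_j)=F(t)-F(1)\le\delta F'(t)=\delta\sum_iy_ia_ig(y_i)\le\delta Dg(y^*)\le\delta De^{\delta\Delta}g(y_j).$$
Thus $q\le\delta e^{\delta\Delta}$, which forces $\delta\ge qe^{-q\Delta}$. Therefore
$$1-\rho_j=\frac\delta{1+\delta}\ge\frac{qe^{-q\Delta}}{1+q}\ge qe^{-q(1+\Delta)}\ge qe^{-1/y^*},$$
where the last step uses $(1+\Delta)e^{-\Delta}\le1$. This proves (6).

Summing (6), the right side of (5) is at least $e^{-1/y^*}-\hat\sigma^2/K$. Some $y_i$ is negative, so $ne^K+1=F(1)\le ne^{y^*}+1$. Hence $y^*\ge K$, and the first lower bound follows.

For the second, note that
$$nK\le n(e^K-1)=\sum_i\omega(y_i)\le n\hat\sigma^2\,\omega(y^*)/(y^*)^2.$$
It is therefore enough to check that $e^{-1/y}+y^2/\omega(y)\ge3/4$ for all $y>0$. For $y\le2$ the second term exceeds $0.9$. For $2\le y\le4$ the two terms exceed $0.6$ and $0.3$. For $y\ge4$ the first term exceeds $3/4$. ∎

### 4.2 Theoretical Guarantees

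#### 4.2.1 A risk bound for all distributions

**Theorem 6.** *Let $(c_K,b_K)=(1-1/K,\,4/K)$ if $K\ge4$, and $(c_K,b_K)=(3/4,\,8/K)$ if $K<4$. For every $n\ge2$ and $P\in\mathcal P$,*
$$G(\hat\theta_K,P)\ge\gamma_{n,K}\,\mathbb E[(s_++s_-)^2]-b_K\sigma^2,$$
*where*
$$\gamma_{n,K}=\Big(\frac n{n+2}\Big)^2\left[2c_K\Big(1-\frac1{(n+1)^2}\Big)-1\right]\ge\frac1{12}.$$
*In particular, $\hat\theta_K$ has premium at most $b_K$, and (1) holds.*

*Proof.* By (3), $s_\pm$ are square integrable. Put $\kappa=n/(n+2)$. Combine (2) with Lemma 5, using $\mathbb E[\hat\sigma^2]=\sigma^2$ and $r\ge\frac n{n+1}s_+$, and then repeat with the data reflected. This gives
$$\operatorname{Cov}(s_\pm,\pm Z)\ge c_K\frac{n^2}{(n+1)^2}\mathbb E[s_\pm^2]-\frac{b_K}4\sigma^2.$$
The correction is $S=\kappa(s_+-s_-)$, and $n^2/(n+1)^2=\kappa(1-(n+1)^{-2})$. So by (2),
$$G(\hat\theta_K,P)\ge\gamma_{n,K}\,\mathbb E[s_+^2+s_-^2]+2\kappa^2\,\mathbb E[s_+s_-]-\kappa b_K\sigma^2.$$
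The bound follows because $\gamma_{n,K}\le\kappa^2\le1$. The coefficient $\gamma_{n,K}$ is smallest when $n=2$ and $c_K=3/4$, where it equals $1/12$. Finally, (1) follows from (4) and $b_4=1$. ∎

**Corollary 7.** *For every $K\ge4$ and $P\in\mathcal P$,*
$$\liminf_{n\to\infty}G(\hat\theta_K,P)\ge\Big(1-\frac2K\Big)\tau(P)^2-\frac4K\sigma^2.$$
*In particular, $G(\hat\theta_K,P)\to\infty$ for every heavy-tailed $P\in\mathcal P$.*

*Proof.* If $t>d_+$, then $\hat\Lambda(t)\to\infty$ almost surely by the Strong Law of Large Numbers. Hence $\liminf s_+\ge1/d_+$, and likewise $\liminf s_-\ge1/d_-$. Apply Fatou's lemma in Theorem 6. ∎

Thus an arbitrarily small fraction of one observation pays for an unbounded saving under every heavy tail.

#### 4.2.2 Optimality of the gain

A distribution that is not heavy-tailed is an interior point of its family of tilts. On such a family, unbounded savings are impossible outside a null set, and the function $\tau^2$ in Corollary 7 cannot be increased.

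**Theorem 8.** *Let $P$ be a distribution for which $I$ is non-empty.*

*(i) If the estimators $T_n$ have premiums bounded in $n$, then $\liminf_nG(T_n,P_t)<\infty$ for almost every $t\in I$.*

*(ii) Let $W(t)\ge\tau(P_t)^2$ be measurable. Suppose that for each $\varepsilon\in(0,1)$ some sequence with bounded premiums satisfies*
$$\liminf_nG(T_n,P_t)\ge(1-\varepsilon)W(t)-\varepsilon\sigma^2(P_t)\quad\text{for all }t\in I.$$
*Then $W(t)=\tau(P_t)^2$ for almost every $t$.*

*Proof.* Let $u$ be Lipschitz with compact support in $I$. The gains are uniformly bounded below on this support, so Proposition 3 and Fatou's lemma give
$$\int\liminf_nG(T_n,P_t)\,u^2\,dt\le4\int(u')^2\,dt.$$
This proves (i). In the setting of (ii), letting $\varepsilon\to0$ gives $\int Wu^2\le4\int(u')^2$.

Let $u_0(t)=\sqrt{(t+d_-)(d_+-t)}$, omitting any infinite factor. Since $\tau(P_t)=(t+d_-)^{-1}+(d_+-t)^{-1}$, differentiation shows that $-4u_0''=\tau(P_t)^2u_0$. Taking $u=u_0\chi$ and integrating by parts,
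$$\int\big(W-\tau(P_t)^2\big)u_0^2\chi^2\,dt\le4\int u_0^2(\chi')^2\,dt.$$
An antiderivative $z$ of $u_0^{-2}$ maps $I$ onto $\mathbb R$. With $\chi=(1-|z|/L)_+$, the right side equals $8/L$. Let $L\to\infty$ and use monotone convergence. ∎

The expected squared range in (1) is also the right quantity, at every distribution and every sample size.

**Proposition 9.** *Let $T$ be any estimator.*

*(i) For every $P\in\mathcal P$ there is a $Q$ with $e^{-2}\le dQ/dP\le e^2$ and $G(T,Q)\le C\,\mathbb E_Q[R_n^2]$.*

*(ii) If $\gamma,b\ge0$ and $G(T,P)\ge\gamma\,\mathbb E_P[R_n^2]-b\sigma^2$ for all $P\in\mathcal P$, then $\gamma\le(16\pi^2+4b)/\log^2n$.*

*Proof.* For (i), assume $\sigma>0$ and $\mathbb E_P[S^2]<\infty$, since otherwise $Q=P$ works. Let $\nu=\mathbb E_P[\max_{i<n}(X_i-\theta)^2]$ and $r^2=2\nu$. Jensen's inequality in $X_n$ gives $\nu\le\mathbb E_P[R_n^2]$. By Markov's inequality, with probability at least $1/2$ none of the first $n-1$ observations is farther than $r$ from $\theta$. Considering the events that exactly one of them is gives $\nu\ge\frac{n-1}2\mathbb E_P[(X-\theta)^2;|X-\theta|>r]$, so
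$$n\,\mathbb E_P[(X-\theta)^2;|X-\theta|>r]\le4\nu.\tag{7}$$

Let $f(x)=(x-\theta)\mathbb I_{[|x-\theta|\le r]}$. For $|t|\le1/r$, let $Q_t\propto e^{tf}P$ and $m(t)=\mathbb E_{Q_t}[S]$. Then $e^{-2}\le dQ_t/dP\le e^2$. Split $Z-n\theta$ into $\sum_if(X_i)$ and a remainder $Z'$. By (7), $Z'$ has variance at most $4e^2\nu$ under $Q_t$. Using $2\operatorname{Cov}(S,Z')\le\frac12\mathbb E[S^2]+2\mathbb V[Z']$ in (2),
$$G(T,Q_t)\le2m'-m^2/2+8e^2\nu.$$
Integrate against $\cos^2(\pi rt/2)$ as in Proposition 3. This shows that some $Q=Q_t$ has
$$G(T,Q)\le2\pi^2r^2+8e^2\nu\le100\,\mathbb E_P[R_n^2].$$
Finally, (7) applied to $Q$, with its own $\theta_Q,r_Q,\nu_Q$, gives $\mathbb E_P[R_n^2]\le4(r_Q^2+4e^2\nu_Q)\le C\,\mathbb E_Q[R_n^2]$.

For (ii), apply Proposition 3 to the Exponential distributions with rates in $[1,2]$, taking for $u$ one arch of a sine. One of them has $G\le4\pi^2$. Each has $\sigma^2\le1$ and $\mathbb E[R_n]\ge\frac12\log n$. ∎

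#### 4.2.3 The trade-off between loss and gain

Let
$$\Gamma_n(\eta)=\sup_{T,P}\left(1-\frac{\mathbb E_P[(T-\theta)^2]}{\sigma^2/n}\right),$$
where $T$ ranges over all estimators with premium at most $\eta n$, and $P$ over the non-degenerate members of $\mathcal P$. The estimator need not be equivariant, and it may be designed for $P$.

**Theorem 10.** *There are absolute constants $c,C,\eta_0>0$ such that, whenever $1/n\le\eta\le\eta_0$,*
$$c\,\frac{\log\log(1/\eta)}{\log(1/\eta)}\le\Gamma_n(\eta)\le C\,\frac{\log\log(1/\eta)}{\log(1/\eta)}.$$
*The upper bound holds for all $n\ge2$ and $0<\eta\le\eta_0$.*

The upper bound is proved in two stages. A small premium forces a small bias, and analyticity then bounds the derivative of the bias, which is the covariance in (2).

Fix $T$ with premium at most $\eta n$. Put
$$m(Q)=\mathbb E_Q[S],\qquad v(Q)=n\,\mathbb E_Q[X^2],\qquad A=\frac5{\log(1/\eta)},\qquad k=\log\frac1A,$$
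with $\eta_0$ small enough that $k\ge2$. The triangle inequality gives
$$\mathbb E_Q[S^2]\le9\,v(Q)\quad\text{for all }Q\in\mathcal P.\tag{8}$$

**Lemma 11.** *If $Q$ is supported on $[-r,r]$ and $v(Q)\le r^2$, then $|m(Q)|\le Ar$.*

*Proof.* Let $\psi(t)=n\log\mathbb E_Q[e^{t(X-\theta)}]$, so the exponential tilts of $Q$ satisfy $G(T,Q_t)\ge-\eta\psi''(t)$. Apply Proposition 3 with $u=1-t/t_1$ on $[0,t_1]$. Since $\int u^2\psi''\le\int u\psi''=\psi(t_1)/t_1$,
$$2m(Q)\le\frac{4+\eta\psi(t_1)}{t_1}.$$
As $X-\theta\le2r$, it holds that $\psi(t_1)\le n\mathbb E_Q[\omega(t_1(X-\theta))]\le e^{2rt_1}/4$. The choice $2rt_1=\log(1/\eta)$ gives $m(Q)\le Ar$. Reflection gives the other inequality. ∎

**Lemma 12.** *Let $\nu_w$ be complex measures depending polynomially on $w\in\mathbb C$, and let $M\ge1$, $r>0$. Suppose that for $|w|\le\sqrt k$ there are distributions $Q_w$ with*
$$|\nu_w|\le\Big(1+\frac{|w|^2}n\Big)Q_w,\qquad v(Q_w)\le r^2(1+|w|^2),\qquad|m(Q_w)|\le MAr\sqrt{1+|w|^2},$$
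*and that $\nu_w$ is a multiple of $Q_w$ for real $w$. Then $F(w)=e^{-w^2}\int S\,d\nu_w^{\otimes n}$ satisfies*
$$|F'(0)|\le CMAr\sqrt k,\qquad|F''(0)|\le CMArk.$$

*Proof.* The function $F$ is entire. On the real diameter of the disc $|w|\le\sqrt k$, the hypotheses give $|F(w)|\le MAr|w+i|$. On the whole disc, (8) gives $|F(w)|\le3e^{2k}r\sqrt{1+k}\le Are^{5k}$.

The function $H(w)=\frac2\pi\arg\frac{\sqrt k+w}{\sqrt k-w}$ is harmonic in the upper half-disc. It equals $0$ on the diameter and $1$ on the arc, and it is at most $2|w|/\sqrt k$. By the maximum principle,
$$|F(w)|\le MAr\,|w+i|\,e^{5kH(w)}$$
there. The lower half-disc is treated in the same way. Hence $|F|\le2e^{10}MAr$ on $|w|\le1/\sqrt k$, and Cauchy's estimates finish the proof. ∎

*Proof of the upper bound in Theorem 10.* Define $\phi_Q(x)=\mathbb E_Q[S(x,X_2,\ldots,X_n)]-m(Q)$. For the family
$$\nu_w=Q+\frac{w^2}n\delta_x,\qquad Q_w=\frac{nQ+|w|^2\delta_x}{n+|w|^2},\tag{9}$$
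one has $F''(0)=2\phi_Q(x)$ and $v(Q_w)\le v(Q)+|w|^2x^2$.

*Step 1: bounded distributions.* Suppose $Q$ is supported on $[-r,r]$, $v(Q)\le r^2$ and $|x|\le r$. Lemma 11, with radius $r\sqrt{1+|w|^2}$, shows that (9) satisfies Lemma 12 with $M=1$. So $|\phi_Q(x)|\le CAkr$.

*Step 2: the bias in general.* Suppose only that $v(Q)\le r^2$. Let $Q^j$ be the law of $X\mathbb I_{[|X|\le2^jr]}$ for $j\ge0$. At a point $Q'$ of the segment from $Q^j$ to $Q^{j+1}$, the derivative of $m$ along the segment is $n\int\phi_{Q'}\,d(Q^{j+1}-Q^j)$. By Step 1,
$$|m(Q^{j+1})-m(Q^j)|\le CAk\,2^jr\cdot n\,Q(2^jr<|X|\le2^{j+1}r).$$
Also $m(Q^j)\to m(Q)$, since the truncated sample eventually equals the original and (8) gives uniform integrability. Summing over $j$ and applying Lemma 11 to $Q^0$,
$$|m(Q)|\le Ar+CAk\,n\,\mathbb E_Q[|X|;|X|>r].$$

Now fix $P$. An affine change of coordinates preserves the premium, so assume $\theta=0$ and $n\sigma^2=1$. For $r\ge\sqrt k$ one has $kn\,\mathbb E_P[|X|;|X|>r]\le k/r\le r$. Therefore
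$$|m(Q)|\le CAr\quad\text{if }r\ge\sqrt k,\ \ v(Q)\le r^2,\ \text{ and }Q\le4P\text{ outside }[-r,r].\tag{10}$$

*Step 3: large observations.* Let $|x|>\sqrt k$ and take (9) with $Q=P$. By (10), with radius $|x|\sqrt{1+|w|^2}$, Lemma 12 applies with $r=|x|$ and $M=C$. Hence $|\phi_P(x)|\le CAk|x|$, and
$$n\,\mathbb E_P[\phi_P(X)X;|X|>\sqrt k]\le CAk.$$

*Step 4: small observations.* Let $f(x)$ be $x\mathbb I_{[|x|\le\sqrt k]}$ minus its mean under $P$. That mean is at most $1/(n\sqrt k)$ in absolute value. So $|f|\le2\sqrt k$, and also $n\mathbb E_P[f^2]\le1$. Take
$$\nu_w=(1+wf)^2P,\qquad Q_w=\frac{|1+wf|^2P}{1+|w|^2\mathbb E_P[f^2]}.$$
For $|w|\le\sqrt k$, one has $Q_w\le4P$ outside $[-\sqrt k,\sqrt k]$, and
$$v(Q_w)\le(1+2|w|\sqrt k)^2\le5k(1+|w|^2).$$
By (10), Lemma 12 applies with $r=\sqrt{5k}$ and $M=C$. It yields
$$2n\,\mathbb E_P[\phi_P(X)X;|X|\le\sqrt k]=F'(0)\le CAk.$$

Steps 3 and 4 give $\operatorname{Cov}(S,Z)=n\mathbb E_P[\phi_P(X)X]\le CAk$. By (2), $G(T,P)/(n\sigma^2)\le CAk$, as required. ∎

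*Proof of the lower bound in Theorem 10.* Take $K=8/(\eta n)\le8$. Then $b_K\le\eta n$ and $\ell=\log(1/\eta)+O(1)$. By Theorem 6 and (4),
$$G(\hat\theta_K,P)\ge\frac{\mathbb E[R_n^2]}{12\ell^2}-\eta n\sigma^2.\tag{11}$$
The positive term will pay for a second correction. Put $h=\lfloor\frac1{10}\log\ell\rfloor$, $J=2h$ and $\beta=1/(10\ell)$. All estimates below hold once $\eta_0$ is small enough.

*Step 1: a combination of top order statistics.* Let $L_i$ be the Laguerre polynomials, which are orthonormal for $e^{-\lambda}d\lambda$ and satisfy $L_i(0)=1$. Write
$$\Pi(\lambda)=\frac1h\Big(\sum_{i<h}L_i(\lambda)\Big)^2=\frac1h\Big(\sum_{i<h}\binom h{i+1}\frac{(-\lambda)^i}{i!}\Big)^2=\sum_{j<J}\pi_j\frac{\lambda^j}{j!}.$$
Then $\pi_0=h$, $\sum_j\pi_j=\int_0^\infty\Pi(\lambda)e^{-\lambda}d\lambda=1$, and $\sum_j|\pi_j|\le16^h$.

Let $\tilde a_{j+1}=\pi_j\prod_{i=1}^j\frac n{n-i}$. Since $n\ge1/\eta$, these numbers have sum $1+O(16^hh^2/n)\in[1/2,2]$. Divide by the sum to obtain $a_1,\ldots,a_J$ with
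$$\sum_ja_j=1,\qquad h/2\le a_1\le2h,\qquad B:=\sum_j|a_j|\le4\cdot16^h.$$

Set $U=\sum_ja_jX_{[j]}$ and $f_j(p)=n\binom{n-1}{j-1}p^{j-1}(1-p)^{n-j}$. Writing $X_{[j]}$ as an integral of the indicators $\mathbb I_{[X_{[j]}>x]}$ and conditioning on one observation gives
$$\operatorname{Cov}(X_{[j]},Z)=\int f_j\big(P(X>x)\big)\operatorname{Cov}(\mathbb I_{[X>x]},X)\,dx.$$
The covariance under the integral is non-negative, and
$$\sum_j\tilde a_jf_j(p)=n(1-p)^{n-1}\,\Pi\Big(\frac{np}{1-p}\Big)\ge0.$$
Hence $\operatorname{Cov}(U,Z)\ge0$ for every $P\in\mathcal P$.

*Step 2: controlling its fluctuations.* Let $V=\frac1J\sum_{j\le J}X_{[j]}$ and $Y=X_{[1]}-X_{[J]}$. In the notation of Proposition 2, put $g_j=y_{[j]}-y_{[J+1]}$ for $j\le J$. Then $g_1\ge Y$, and $(n+1)y_{[J+1]}\ge-\sum_{j\le J}g_j$ because the $y_j$ sum to zero. Deleting the $j$-th largest point lowers the sum of the top $J$ by $g_j$ if $j\le J$, and by zero otherwise. Thus
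$$-J\sum_jy_jV^{(j)}=\sum_{j\le J}y_{[j]}g_j\ge\sum_{j\le J}g_j^2-\frac{(\sum_{j\le J}g_j)^2}{n+1}\ge\frac{Y^2}2,$$
and $\operatorname{Cov}(V,Z)\ge\mathbb E[Y^2]/(2J)$.

*Step 3: the premium.* Let $T'$ have correction $S'=\beta(U+V-2\overline X)$. Then $|S'|\le\beta(2R_n+(B+1)Y)$, so (2) gives
$$G(T',P)\ge\Big(\frac\beta J-2\beta^2(B+1)^2\Big)\mathbb E[Y^2]-4\beta\sigma^2-8\beta^2\mathbb E[R_n^2].$$
The first coefficient is positive because $256^h\le\ell^{0.6}$. Moreover $8\beta^2<1/(12\ell^2)$ and $4\beta\le1\le\eta n$. By (11) and the convexity of squared error, $T=(\hat\theta_K+T')/2$ has premium at most $\eta n$.

*Step 4: the gain.* At the sample $\mathbf e$, one has $s_-\le1/(nK)=\eta/8$. The residuals are at most $1$ and their squares sum to at most $1$, so $\sum_i\omega(\ell(X_i-\overline X))\le\omega(\ell)$ and $s_+\le1/\ell$. Also $S'(\mathbf e)=\beta(a_1+1/J-2/n)$. Therefore
$$c\,h/\ell\le1-nT(\mathbf e)\le C\,h/\ell<1.$$
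Proposition 4, applied to Bernoulli distributions with mean tending to zero, gives $\Gamma_n(\eta)\ge1-(nT(\mathbf e))^2\ge c\,h/\ell$. ∎

**Corollary 13.** *There is an absolute $\eta_1>0$ such that every estimator with premium at most $\eta_1n$ has MSE at least $\sigma^2/(2n)$ at every distribution with a finite mean, including those with $\sigma=\infty$.*

*Proof.* Choose $\eta_1$ so that $\Gamma_n(\eta_1)\le1/2$ for all $n$. If $\sigma=\infty$, apply this to $P$ conditioned on $|X|\le r$. As $r\to\infty$, the conditional means converge, the conditional variances diverge, and the whole sample lies in $[-r,r]$ with probability tending to one. ∎

For the Bayesian median of means with $\alpha=1$ and infinitely many Dirichlet draws, $nT(\mathbf e)=n(1-2^{-1/(n-1)})\to\log2$. For $\hat\theta_{\rm aBMM}$ the limit is $2/3$, and for the median of means with at least three blocks $T(\mathbf e)=0$. All three limits have square below $1/2$. By Proposition 4 and Corollary 13, each of these estimators has premium above $\eta_1n$ for large $n$.

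### 4.3 Choosing $K$

The value $K=4$ is a natural default, since its premium is at most one observation. For $K\ge2$, (3) shows that $\hat\theta_K$ is increasing in each observation. It therefore lies in the range of the data, and positive weights give a positive estimate.

If a relative loss $\eta\ge1/n$ is acceptable, take $K=8/(\eta n)$. At the sample $\mathbf e$, the bounds above give $(1-1/n)/\ell\le s_+\le1/\ell$ and $s_-\le\eta/8$. In the setting of Proposition 4 the relative gain is then $(2+o(1))/\log(1/\eta)$ as $\eta\to0$, within an iterated logarithm of the optimum.

Finally, for a fixed non-constant sample, $\hat\Lambda(t)=m_2t^2/2+m_3t^3/6+O(t^4)$. Hence, as $K\to0$,
$$s_\pm=\sqrt{\frac{m_2}{2K}}\pm\frac{m_3}{6m_2}+O(\sqrt K),$$
and $\hat\theta_K\to\hat\theta_{\rm aBMM}$.

## 5 Applications

The figures below come from the formulas above; no simulations are reported.

**Example 14** (Standard tails). By (1), the number of observations saved by $\hat\theta_4$ is at least of order $n^{2/a}/\log^2n$ for a Pareto distribution with index $a>2$. It is at least $\exp\{(2+o(1))\sqrt{2\log n}\}$ for the standard Lognormal, and at least of order $(\log n)^{2/a-2}$ for a Weibull distribution with shape $a<1$. The last two have moments of every order.

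**Example 15** (Degenerate importance weights). Take $n=1000$ and $K=4$. At the sample $\mathbf e$, the roots solve $e^{-t/1000}(e^t+999)=1000e^4$, so $t_+\approx10.90$ and $t_-\approx-4001$. Hence $(n\hat\theta_4(\mathbf e))^2\approx0.826$. By Proposition 4, this is the limiting MSE ratio for any non-negative weights whose coefficient of variation diverges, as in Example 1. The sample mean needs about $1211$ observations to do as well.

**Example 16** (Finite populations). Draw $n$ of $N>n$ units without replacement. Let $f=1-n/N$, and let $\sigma^2$ be the population variance with divisor $N-1$. For one further draw,
$$\mathbb E[Z-nX_{n+1}\mid X_1,\ldots,X_n]=(Z-n\theta)/f.$$
The draws are exchangeable, $\mathbb E[\hat\sigma^2]=\sigma^2$, and Lemma 5 is deterministic. The proof of Theorem 6 therefore shows that $T=\overline X-f(s_+-s_-)/(n+2)$ satisfies
$$\mathbb E[(T-\theta)^2]\le\frac{f\sigma^2}n+\frac{f^2}{n^2}\Big(b_K\sigma^2-\gamma_{n,K}\,\mathbb E[(s_++s_-)^2]\Big)$$
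for every population. The first term is the variance of the sample mean.

## 6 Conclusion

One explicit aggregation rule matches the sample mean to within one observation at every distribution with finite variance, and beats it by an unbounded number of observations at every heavy-tailed one. At a bounded premium the relative gain must still vanish as $n$ grows. With a premium of one observation, its largest possible value decays only like $\log\log n/\log n$.

Three questions remain open. The first is the leading constant in Theorem 10. The second is whether the iterated logarithm, obtained here with weights of both signs, disappears for estimators that are monotone in the data. The third is whether a bound like (1) holds for independent unbiased estimates that are not identically distributed.
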